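# Dynamic Resource Allocation under Time-Varying Demand: Procrastination and the Limits of Simulating the Future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many resource allocation systems sample future demand, solve each sample in hindsight, and take the action with the best average value. Besbes, Kanoria and Kumar call this policy RAMS. They show that it is near-optimal in a range of stationary models and suggest it for non-stationary demand as well. We ask what it guarantees in network revenue management with $T$ independent, non-identically distributed requests, where a static policy has regret $O(\sqrt T)$. First, we show that a *single* random request can make RAMS fail, although the optimal regret is then at most one. With integer hindsight problems, the regret of RAMS is $\Omega(T)$ with four resources. With linear programming relaxations, it is $\Omega(T^{1-\kappa/d})$ with $d$ resources, for a universal constant $\kappa$, and $\Omega(T/\log^3T)$ with $O(\log T)$ resources. These bounds hold with a perfect simulator and unlimited samples. Second, we show that the worst-case regret of the relaxed policy is $T^{1-\Theta(1/d)}$, and is $\tilde\Theta(T^{3/4})$ for two resources. Finally, we give a safeguard that restores the static guarantee and preserves the good behavior of RAMS.

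## 1. Introduction

In online resource allocation, requests for scarce resources must be accepted or declined as they arrive. The optimal policy is rarely computable. A firm can usually simulate demand, however, and can optimize once demand is known. The policy *Repeatedly Act using Multiple Simulations* (RAMS) of Besbes, Kanoria and Kumar (2022), henceforth BKK, uses only these two abilities. It scores each action by its average hindsight value over simulated futures.

BKK prove that RAMS inherits the guarantee of any algorithm whose one-period loss against hindsight is bounded uniformly over states. They deduce near-optimal regret in several models with i.i.d. requests. They also point out that the policy and the inheritance theorem do not need stationarity. This is much of the appeal of simulation, since fares and product mixes change over a selling season. But under time-varying demand it is not clear that there is a good guarantee to inherit.

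We therefore ask three questions. *(i) Can RAMS do worse than a policy that never adapts, even when the future is almost known? (ii) How does its worst-case regret depend on the number of resources? (iii) Can it be protected against failure without losing its strengths?*

We study network revenue management with independent requests whose distributions are known and vary with time. We consider both *integer RAMS*, as defined by BKK, and *fractional RAMS*, which solves the linear programming (LP) relaxation of each hindsight problem. Our contributions are as follows, the first being the main one.

*(i) Failure with one random request.* Suppose that all requests but one are deterministic. From every state, the expected hindsight value then exceeds the optimal online value by at most one. Nevertheless, integer RAMS can have linear regret (Proposition 1). Convexity does not remove the problem: fractional RAMS can have regret $\Omega(T^{1-\kappa/d})$, and nearly linear regret with logarithmically many resources (Theorem 1). The cause is procrastination. RAMS declines a decision because its simulations make a similar decision correctly a little later, and when that decision arrives it declines again.

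*(ii) Dependence on the number of resources.* With two resources and $n$ random requests, fractional RAMS can have regret $\Omega(n^{1/4}T^{1/2})$, and so can bid-price control with averaged dual prices (Theorem 2). A complementary upper bound (Theorem 3) shows that this rate is tight for RAMS up to logarithms, and that the form $1-\Theta(1/d)$ of the exponent is correct.

*(iii) A safeguard.* RAMS can estimate its own loss with one extra simulation per period. Switching to a static policy when the estimate grows large gives the better of the two guarantees, up to a factor $O(d)$ and an additive constant (Proposition 2).

The resulting worst-case regrets, for fixed $d$, are as follows.

| Policy | One random request | All requests may be random |
|---|---|---|
| Static, or RAMS with the safeguard | $O(1)$ | $O(\sqrt T)$ |
| Fractional RAMS, $d=2$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{3/4})$ |
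| Fractional RAMS, large $d$ | $T^{1-\Theta(1/d)}$ | $T^{1-\Theta(1/d)}$ |
| Integer RAMS, $d\ge4$ | $\Theta(T)$ | $\Theta(T)$ |

### 1.1. Related Literature

RAMS follows the Bayes Selector principle of Vera and Banerjee (2021), whose regret decomposition we use. Their constant regret bounds, and those of Li and Zhang (2026), allow time-varying demand with finitely many types whose probabilities stay bounded away from zero. Zhang (2026) analyzes fractional RAMS with exact expectations and obtains near-optimal rates for i.i.d. requests with continuous sizes. Feng et al. (2026) and Xu et al. (2026) study other policies for non-stationary demand that is known through a single sample.

Acting greedily on expected hindsight values is also called hindsight optimization (Chong et al. 2000). Its over-optimism is well known, and it can perform poorly in general Markov decision processes. The closest analyses to ours are those of Mercier and Van Hentenryck (2007) and Sinclair et al. (2023), who bound its loss by an anticipatory gap and a hindsight bias, respectively. These are upper bounds, so a large gap does not show that the policy performs badly. We bound from below the loss on the policy's own trajectory. We know of no earlier lower bound above order $\sqrt T$ for this policy in packing problems with independent requests.

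Static control has $O(\sqrt T)$ regret under time-varying demand (Talluri and van Ryzin 1998). Averaging hindsight dual prices is the randomized LP method of Talluri and van Ryzin (1999), whose asymptotic optimality under fluid scaling was studied by Topaloglu (2009). Cooper (2002) gave an example in which re-solving a deterministic LP lowers revenue. The behavior we exhibit resembles procrastination by present-biased agents (Akerlof 1991, Kleinberg and Oren 2014). Here the bias comes from crediting one's future self with foresight.

**Organization of the paper.** Section 2 sets up the model. Section 3 presents the lower bounds, and Section 4 the upper bound and the safeguard. Section 5 concludes. The proofs are in the appendix.

## 2. Model

There are $d$ resources, an initial budget $B\in\mathbb R^d_{\ge0}$, and $T\ge2$ periods. The request in period $t$ has a reward $r_t\in[0,1]$ and a consumption vector $c_t\in(\{0\}\cup[1/4,1])^d$. Requests are independent, and their distributions are known and may depend on $t$. At most $n$ of them are random, where $1\le n\le T$. A request is observed before the decision and can be accepted only if $c_t\le B_t$, the remaining budget. A *null* request has zero reward and consumption.

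For $b\ge0$, the fractional hindsight value of periods $t,\dots,T$ is

$$
V_t(b)=\max\Big\{\sum_{s\ge t}r_sx_s:\ \sum_{s\ge t}c_sx_s\le b,\ 0\le x_s\le1\Big\}
=\min_{\lambda\ge0}\Big\{\lambda\cdot b+\sum_{s\ge t}(r_s-c_s\cdot\lambda)^+\Big\}. \tag{1}
$$

Let $V^{\rm int}_t(b)$ be the value with $x_s\in\{0,1\}$. Rounding down a basic solution gives $V_t-d\le V_t^{\rm int}\le V_t$. The *regret* of a policy is $\mathbb E[V_1^{\rm int}(B)]$ minus its expected reward.

*The policies.* Given a scenario for the periods after $t$, the price of request $t$ at budget $b\ge c_t$ is

$$p_t(b)=V_{t+1}(b)-V_{t+1}(b-c_t).$$

Fractional RAMS draws $K_t$ fresh independent scenarios. It accepts if $c_t\le B_t$ and $r_t$ exceeds the average of $p_t(B_t)$ over the scenarios. Integer RAMS uses $V^{\rm int}$ in place of $V$.

We assume $K_t\ge T-t+1$, which is weaker than the sample size BKK use in their guarantees. Exact expectations ($K_t=\infty$) are allowed. By (1), every optimal dual $\lambda$ of $V_{t+1}(b)$ satisfies

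$$p_t(b)\ge c_t\cdot\lambda. \tag{2}$$

*Dual averaging* is the policy that uses $c_t\cdot\lambda$ in place of $p_t(b)$.

When $n=1$, the optimal regret is at most one. Indeed, a policy can reject the random request and carry out the best plan for the others.

## 3. Limits on the Performance of RAMS

### 3.1. Procrastination

Each of our instances has an *opening phase* of $T_1\le T/2$ deterministic requests, each of which fits in $B$, followed by a *closing phase*. We arrange for RAMS to reject the entire opening phase.

**Lemma 1.** *Consider any of the three policies, and let $p_t$ be its scenario price at budget $B$. Suppose that for each $t\le T_1$ there is $g_t\ge0$ such that*

$$p_t-r_t\ge-g_t\ \text{ in every scenario},\qquad \mathbb P(p_t-r_t\ge3g_t)\ge1/3 .$$

*Then, for $T$ above a universal constant, the regret is at least $\frac12\mathbb E\big[V_1^{\rm int}(B)-V^{\rm int}_{T_1+1}(B)\big]$.*

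**Remark 1.** The tie-breaking rule of RAMS is immaterial. Lower $r_t$ by $3^{-t}\epsilon$ for each $t\le T_1$, with $\epsilon>0$ small. This lowers every value of $V_{t+1}$ or $V_{t+1}^{\rm int}$ by at most $3^{-t}\epsilon/2$, so a weak preference for rejection becomes strict.

### 3.2. Failure with One Random Request

**Proposition 1 (Integer RAMS).** *For all large $T$, there is an instance with four resources and one random request on which integer RAMS has regret at least $T/50$.*

The proof exploits indivisibility. One might expect the LP relaxation to be safe, since its value is concave in the budget and, when $n=1$, its expectation is within $d+1$ of the optimal online value. Our main result shows otherwise.

**Theorem 1 (Fractional RAMS).** *There is a universal constant $\kappa$ with the following properties.*

*(a) For every $d\ge\kappa$, there is $c_d>0$ such that, for all large $T$, some instance with $d$ resources and one random request gives fractional RAMS regret at least $c_dT^{1-\kappa/d}$.*

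*(b) For all large $T$, some instance with at most $\kappa\log_2T$ resources and one random request gives it regret $\Omega(T/\log^3T)$.*

*Discussion of Theorem 1.* The instance contains a ladder of about $N$ plans. Each plan exhausts the budget and earns $1/4$ more than the plan below it. Each also comes in two versions, one for each outcome of the random request.

RAMS must start on a version of the top plan before the outcome is known. It rejects both versions, because in each of its simulations it can still obtain the correct version of the next plan. That plan then poses the same choice. In this way RAMS descends the whole ladder.

The difficulty is to fit a long ladder into $T$ periods. Rewards are at most one, so most plans contain $\Omega(N)$ requests, and disjoint plans would give only $N=O(\sqrt T)$. Consecutive plans must therefore share almost all their requests. Yet no recombination of the remaining requests may beat the top plan, and this must be enforced with only $d$ constraints.

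We let the plans change like a base-$q$ counter, in which a block of size proportional to $q^j$ is replaced once every $q^j$ rungs. The next lemma supplies the dual certificates. Its functions will be the reduced costs of the blocks, evaluated at the prices of rung $x$.

**Lemma 2.** *There is a universal integer $k_1$ with the following property. For all integers $q\ge2$ and $L\ge1$, with $N=q^L$, there are real functions $A_s$ and $H_{j,s}$ on $\{0,\dots,N-1\}$, for $0\le s<N$ and $0\le j<L$, such that:*

*(a) $A_s(x)+\sum_{j}q^jH_{j,s}(x)=x-s-1$ for all $x$;*

*(b) $A_s(s)=-1$, $A_s(x)\ge0$ for $x>s$, and $H_{j,s}(x)\ge0$ for $x\ge s$;*

*(c) $H_{j,s}$ depends on $s$ only through $\lfloor s/q^j\rfloor$;*

*(d) the functions are bounded by $Lq^2$ in absolute value and, modulo constants, span a space of dimension at most $k_1L$.*

Theorem 1 does not contradict the inheritance theorem of BKK. It shows that the hypothesis of that theorem is much stronger than the existence of a good policy. Here the optimal regret is at most one from every state, while the uniform one-period bounds of any algorithm must have a large sum.

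### 3.3. Two Resources

With more randomness, two resources suffice for fractional RAMS to fall polynomially behind static control.

**Theorem 2.** *There is a universal $c>0$ such that, for all large $T$ and all $1\le n\le T$, some instance with two resources and at most $n$ random requests gives fractional RAMS regret at least $c\,n^{1/4}T^{1/2}$. The same holds for dual averaging, whichever optimal duals it selects.*

*Discussion of Theorem 2.* The instance is a two-leg airline network. Connecting passengers arrive first, in batches with slowly falling fares. Successive batches are slightly lighter on alternate legs. Local passengers arrive last and determine which leg is scarce.

The current batch is the best choice if the leg on which it is light turns out to be scarce. Otherwise the next batch is better, by a larger margin. RAMS therefore keeps waiting while the fare falls by half. For $n=T$, its regret is $\Omega(T^{3/4})$.

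## 4. Performance Guarantees

### 4.1. An Upper Bound for Fractional RAMS

**Theorem 3.** *For every $d$, there is $C_d<\infty$ such that on every instance the regret of fractional RAMS is at most*

$$C_d(\log T)^{d+4}\,n^{\frac1{2d}}\,T^{1-\frac1d}+C_d\sqrt T .$$

*Discussion of Theorem 3.* A request defines a hyperplane in the space of dual prices. It is costly only if that hyperplane separates two plausible price vectors by a wide margin. Later requests add little curvature between two such vectors, and a volume argument then limits the number of costly requests. The last term accounts for sampling error.

Combining the three theorems gives the following.

**Corollary 1.** *With two resources and at most $n$ random requests, the worst-case regret of fractional RAMS is $\tilde\Theta(n^{1/4}T^{1/2})$. With $d\ge\kappa$ resources, it lies between $\Omega(T^{1-\kappa/d})$ and $\tilde O(T^{1-1/(2d)})$, for every $n\ge1$.*

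### 4.2. A Safeguard

Following Vera and Banerjee (2021), define the *compensation* for a feasible action $a\in\{0,1\}$ in period $t$ by

$$\partial R_t(a)=V_t(B_t)-ar_t-V_{t+1}(B_t-ac_t)\ \ge0. \tag{3}$$

Along any sample path, the compensations of the actions taken sum to $V_1(B)$ minus the reward collected.

*Guarded RAMS* runs fractional RAMS. After acting in period $t$, it draws one more scenario and computes the compensation $Y_t$ of its action on that scenario. Once $Y_1+\dots+Y_t\ge\sqrt n$, it switches permanently to the static policy described in Appendix E. Switching on accumulated regret is a standard device; see Banerjee et al. (2024).

**Proposition 2.** *Let $R$ be the regret of fractional RAMS on an instance. Guarded RAMS has regret at most $18d\min\{R+d,\sqrt n\}$ on that instance.*

Thus, for fixed $d$, every constant, logarithmic or polynomial rate achieved by fractional RAMS is preserved. On the instances of Theorem 1(a), the regret becomes bounded.

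## 5. Conclusion

An accurate simulator and a uniformly accurate hindsight approximation do not make RAMS safe under time-varying demand. The policy can pay repeatedly to postpone the same small decision. Relaxing the hindsight problem keeps the regret sublinear, but the worst-case exponent tends to one as resources are added.

Our instances depend on $T$ and use many request types, so they do not say how often procrastination occurs in practice. We have not optimized $\kappa$, and we do not determine the exact exponent for $d\ge3$. The constructions also use requests that consume several resources at once. Whether RAMS has $\tilde O(\sqrt T)$ regret in order fulfillment, where each request uses one of several substitutable resources, remains open.

# Appendix

Appendices A to C prove the lower bounds, Appendix D proves the upper bound, and Appendix E analyzes the safeguard. Each lower-bound instance is padded to length $T$ with null requests in the closing phase.

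## A. Proofs of Lemma 1 and Proposition 1

### A.1. Proof of Lemma 1

Call a scenario drawn in period $t$ *good* if $p_t-r_t\ge3g_t$. If at least a quarter of the scenarios are good, the average price at budget $B$ is at least $r_t$. By Hoeffding's inequality and $K_t\ge T/2$, fewer than a quarter are good with probability at most $e^{-T/144}$.

Hence, for large $T$, with probability at least $1/2$ the policy rejects every opening request. This event is independent of the actual requests. On it, the reward is at most $V^{\rm int}_{T_1+1}(B)$. Off it, the reward is at most $V_1^{\rm int}(B)$. ∎

### A.2. Proof of Proposition 1

Let $N=\lfloor(T-2)/3\rfloor$, $\eta=1/(4N^2)$ and $B=(\frac{N+1}2,\frac{N+1}2,1,1)$. The requests are:

- *offers* $i=1,\dots,N$, with reward $1$ and consumption $(\frac12+\eta i,\frac12-\eta,0,0)$;
- $N$ *fillers*, with reward $\frac78$ and consumption $(\frac12,\frac12,0,0)$;
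- *keys* $k=0,\dots,N$, with reward $1$, using $\frac12-\eta\frac{k(k+1)}2$ of resource 1, $\frac12+\eta k$ of resource 2, and one unit of resource 3 if $k$ is even or of resource 4 if $k$ is odd;
- the random request, with reward $1$, using one unit of resource 3 or of resource 4 with equal probability.

The opening phase consists of offers $N,N-1,\dots,2$, in that order. A key is *compatible* if it does not use the resource wanted by the random request.

Resource 2 allows at most $N+1$ offers, fillers and keys in total. A feasible set of $N+2$ non-null requests therefore contains the random request and at most one key, which must be compatible. Without a key, the set would contain an offer and overdraw resource 1.

With key $k$, resource 2 forces at least $k$ offers, and resource 1 forces their indices to sum to at most $k(k+1)/2$. The offers are thus exactly $1,\dots,k$. Conversely, for each compatible key $k$, these offers together with the key, the random request and $N-k$ fillers are feasible. They earn

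$$v_k=2+\tfrac78N+\tfrac18k .$$

When only offers $1,\dots,i$ are available, a feasible set contains at most $i+2$ requests of reward one. A set of at most $N+1$ non-null requests then earns at most $\frac78(N+1)+\frac18(i+2)=v_i-\frac78$.

Consider offer $i\ge2$ at budget $B$.

- If key $i$ is compatible, accepting yields at most $v_i$ and rejecting yields at least $v_{i-2}=v_i-\frac14$.
- Otherwise, accepting yields at most $v_i-\frac78$ and rejecting yields at least $v_{i-1}=v_i-\frac18$.

Lemma 1 applies with $g_t=\frac14$. The regret is at least $\frac12(v_{N-1}-v_1)=(N-2)/16$, which exceeds $T/50$ for large $T$. ∎

## B. Proof of Theorem 1

We first build and analyze the instance using Lemma 2, and then prove the lemma in Section B.3.

### B.1. The Instance

Fix $q$ and $L$ with $N=q^L\ge3$, and put $M=2Lq^2$. As $G$ ranges over the functions of Lemma 2, the functions $(G-G(0))/M$ take values in $[-1,1]$. They span a space of dimension $k$, where $1\le k\le k_1L$.

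Among them, choose a basis $z_1,\dots,z_k$ of largest absolute determinant. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule,

$$G(x)=G(0)+M\sum_{i=1}^k\alpha_i(G)z_i(x),\qquad|\alpha_i(G)|\le1 .$$

The coefficients $\alpha_i$ extend linearly to the span of these functions and the constants, and they vanish on constants. Put $m=kM$.

*Resources.* There are $2k+2$ resources: a pair $i,i'$ for each $i\le k$, and two resources named $+$ and $-$.

*The random request.* It has reward $1$ and uses one unit of resource $\omega$, where $\omega\in\{+,-\}$ is uniform.

*Deterministic requests.* A *$G$-request* has reward $\frac34-\frac{G(0)}{4m}\in[\frac58,\frac78]$. It uses $\frac12+\frac14\alpha_i(G)$ of resource $i$, $\frac12-\frac14\alpha_i(G)$ of resource $i'$, and $\frac14$ of each of $+$ and $-$.

For $0\le s\le N-2$, *stage $s$* consists of the following, in order:

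1. for each sign $\varsigma\in\{+,-\}$, a *light batch of sign $\varsigma$*, made of $m$ copies of the $A_s$-request, each modified to use an extra $1/m$ of resource $-\varsigma$;
2. for each $j<L$ such that $q^j$ divides $s$, a *heavy batch* of $q^jm$ copies of the $H_{j,s}$-request.

The opening phase consists of stages $N-2,N-3,\dots,1$, in that order. The closing phase contains stage $0$ and the random request.

*Plans and budget.* The plan $X(s,\omega)$ consists of the random request with outcome $\omega$, the light batch of stage $s$ and sign $\omega$, and, for each $j<L$, the level-$j$ heavy batch of stage $q^j\lfloor s/q^j\rfloor$. By Lemma 2(c), that batch consists of $H_{j,s}$-requests.

Every plan has $n_0=m(1+\sum_jq^j)$ deterministic requests. By Lemma 2(a), their functions sum to $x\mapsto m(x-s-1)$. Modulo constants, this sum does not depend on $s$. Hence all plans use the same amount of each paired resource. Every plan also uses $n_0/4+1$ of each of $+$ and $-$.

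Let $B$ be this common consumption vector. The reward of $X(s,\omega)$ is

$$v_s=1+\tfrac34n_0+\tfrac14(s+1).$$

### B.2. Analysis

For $1\le x\le N-1$, define nonnegative prices $\lambda(x,\omega)$ by

$$\lambda_i=\frac{1+z_i(x)}{2k},\qquad\lambda_{i'}=\frac{1-z_i(x)}{2k},\qquad\lambda_\omega=1,\qquad\lambda_{-\omega}=0 .$$

The pair $i,i'$ contributes $\frac1{2k}+\frac{\alpha_i(G)z_i(x)}{4k}$ to the cost of a $G$-request. Therefore each deterministic request $(r,c)$ with function $G$ satisfies

$$c\cdot\lambda(x,\omega)-r=\frac{G(x)+4\cdot\mathbf 1\{\text{it is light, of sign }-\omega\}}{4m}. \tag{4}$$

For the random request with outcome $\omega$, we have $c\cdot\lambda(x,\omega)=r$. Summing over any plan $X(s,\omega)$ gives

$$\lambda(x,\omega)\cdot B=v_s+\tfrac14(x-s-1)=v_{x-1}. \tag{5}$$

**Claim.** *If period $t$ lies in stage $s\ge1$, then $\lambda(s,\omega)$ is an optimal dual of $V_{t+1}(B)$ in scenario $\omega$.*

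*Proof.* Let $h\in\{0,\dots,m\}$ be the number of light requests of stage $s$ and sign $\omega$ that come after $t$. By (4) and Lemma 2(b), each of them has $r-c\cdot\lambda(s,\omega)=\frac1{4m}$. Every other request after $t$ has $r\le c\cdot\lambda(s,\omega)$. By (5), the dual objective in (1) equals $v_{s-1}+\frac h{4m}$.

The mixture $(1-\frac hm)X(s-1,\omega)+\frac hmX(s,\omega)$ has the same value and consumes exactly $B$. It puts total weight $h$ on identical light requests of stage $s$, and we place this weight on the $h$ remaining copies. Its other requests all come after $t$, since the heavy batches of stage $s$ are still to come whenever $h>0$. The mixture is thus feasible, which proves the claim. ∎

We now combine the claim with (2) and (4).

- A heavy request has $p_t(B)-r_t\ge0$ in both scenarios.
- A light request has $p_t(B)-r_t\ge-\frac1{4m}$ when $\omega$ equals its sign, and $p_t(B)-r_t\ge\frac3{4m}$ otherwise.

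The price conditions of Lemma 1 thus hold, with $g_t=0$ and $g_t=\frac1{4m}$ respectively. The top plan gives $V_1^{\rm int}(B)\ge v_{N-2}$, and the prices $\lambda(1,\omega)$ give $V_{T_1+1}(B)\le v_0$. The regret is therefore at least $(N-2)/8$, provided that the stages fit in $T/2$ periods.

The light batches contain at most $2mN$ requests, and the heavy batches of each level contain at most $mN$. The total is at most $(L+2)mN\le6k_1L^3q^{L+2}$. So it suffices that

$$12k_1L^3q^{L+2}\le T. \tag{6}$$

Set $\kappa=4k_1$. For part (a), take $L=\lfloor(d-2)/(2k_1)\rfloor\ge1$, add unused resources if needed, and take the largest $q$ satisfying (6). Then $N=\Omega_d(T^{1-2/(L+2)})$, and $2/(L+2)\le\kappa/d$.

For part (b), take $q=2$ and the largest $L$ satisfying (6). Then $N=\Omega(T/\log^3T)$, and there are at most $2k_1L+2\le\kappa\log_2T$ resources. ∎

### B.3. Proof of Lemma 2

We first need a low-rank substitute for the distance between two digits.

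**Lemma 3.** *There is $\phi:\mathbb Z^2\to\mathbb R$ such that*

$$\min\{|a-b|,2\}\le\phi(a,b)\le|a-b|\quad\text{for all }a,b,$$

*and the functions $\phi(a,\cdot)$, $a\in\mathbb Z$, span a space of finite dimension $k_0$.*

*Proof.* The theorem of Assouad (1983) states that if $(X,\rho)$ is a doubling metric space and $0<\alpha<1$, then $(X,\rho^\alpha)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Apply it to $\mathbb Z$ with $\alpha=\frac12$ and rescale. This gives $\gamma\in(0,\frac12]$ and $f:\mathbb Z\to\mathbb R^D$ such that $\phi_0(a,b)=\|f(a)-f(b)\|^2$ satisfies

$$\gamma|a-b|\le\phi_0(a,b)\le\tfrac12|a-b| .$$

Expanding the square shows that the functions $\phi_0(a,\cdot)$ span at most $D+2$ dimensions.

Fix an integer $h\ge2/\gamma\ge4$. Given $a$ and $b$, let $b'$ be the integer in $[a-h,a+h]$ congruent to $b$ modulo $2h+1$. Define

$$\phi(a,b)=\phi_0(a,b)+\big(\min\{|a-b'|,2\}-\phi_0(a,b')\big)^+ .$$

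The added term has period $2h+1$ in $b$, so it adds at most $2h+1$ dimensions.

If $|a-b|\le h$, then $\phi(a,b)=\max\{\phi_0(a,b),\min\{|a-b|,2\}\}$, which satisfies both bounds. Otherwise, $2\le\phi_0(a,b)\le\phi(a,b)\le\frac12|a-b|+2\le|a-b|$. ∎

Write $x=\sum_{j<L}a_j(x)q^j$ in base $q$. We use the reflected Gray code, whose binary version also underlies the cube of Klee and Minty (1972). Starting from the top digit, define

$$g_j(x)=\begin{cases}a_j(x)&\text{if }\sum_{i>j}g_i(x)\text{ is even},\\ q-1-a_j(x)&\text{otherwise.}\end{cases}$$

For each $j$, the digits $(g_i(x))_{i\ge j}$ and $(a_i(x))_{i\ge j}$ determine each other. For given $s$ and $x$, put $\phi_j=\phi(g_j(s),g_j(x))$ and $\Phi_j=\sum_{j\le i<L}\phi_i$, so that $\Phi_L=0$. Define

$$A_s(x)=\Phi_0-1,\qquad H_{j,s}(x)=a_j(x)-a_j(s)+(q-1)\Phi_{j+1}-\phi_j .$$

*Parts (a), (c) and (d).* Since $(q-1)\Phi_{j+1}-\phi_j=q\Phi_{j+1}-\Phi_j$, the sum $\sum_jq^jH_{j,s}(x)$ telescopes to $x-s-\Phi_0$. This proves (a). Part (c) holds because $H_{j,s}$ involves only the digits of $s$ in positions $j$ and above.

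The bound in (d) follows from $0\le\phi_j\le q-1$. Modulo constants, all the functions lie in the span of the $a_j(\cdot)$ and the $\phi(a,g_j(\cdot))$. Hence (d) holds with $k_1=k_0+1$.

*Part (b).* We have $\Phi_0=0$ if $x=s$ and $\Phi_0\ge1$ otherwise, which gives the statements about $A_s$. Now let $x\ge s$, and write $a=a_j(s)$ and $b=a_j(x)$. There are three cases.

- *$\Phi_{j+1}=0$.* The higher digits of $s$ and $x$ agree. So $b\ge a$, and digit $j$ is reflected in both numbers or in neither. Hence $\phi_j\le b-a$ and $H_{j,s}(x)\ge0$.
- *$\Phi_{j+1}\ge2$.* Then $H_{j,s}(x)\ge-(q-1)+2(q-1)-(q-1)=0$.
- *$0<\Phi_{j+1}<2$.* By Lemma 3, exactly one higher Gray digit differs, it differs by exactly one, and $\Phi_{j+1}=1$. So digit $j$ is reflected in exactly one of the two numbers. Hence $\phi_j\le|q-1-a-b|\le(q-1-a)+b$, and $H_{j,s}(x)=b-a+q-1-\phi_j\ge0$. ∎

## C. Proof of Theorem 2

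At the cost of a constant factor, assume that $n$ is odd and $n\le T/4$. Put

$$J=\lfloor T^{1/2}n^{-1/4}\rfloor,\qquad\delta=\frac1{4J},\qquad\eta=28\delta,\qquad S=\frac{\sqrt n}{12\eta}=\frac{J\sqrt n}{84}.$$

Since $J\ge\lfloor T^{1/4}\rfloor$, for large $T$ we have $\eta\le\frac1{10}$, and $S/\sqrt n$ is as large as we wish.

Each resource has budget $n/2+S$. For $1\le i\le J$, batch $i$ has $\lceil4S\rceil$ identical requests with reward $f_i=\frac14+i\delta\le\frac12$. Their consumption is $c^i=(1-\eta,1)$ for odd $i$ and $c^i=(1,1-\eta)$ for even $i$. For large $T$, the batches contain at most $T/2$ requests in total.

The opening phase consists of batches $J,J-1,\dots,3$. The closing phase contains batches 2 and 1, followed by $n$ random requests. Each of these has reward $1$ and uses one unit of a uniformly chosen resource.

Let $n/2+X$ be the number of random requests for resource 1. The variable $X$ is symmetric, takes values in $\mathbb Z+\frac12$, and has atoms of mass at most $n^{-1/2}$. An interval $[-y,y]$ contains at most $4y$ such values. Taking $y=\eta S=\sqrt n/12$ gives

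$$\mathbb P(X<-\eta S)=\mathbb P(X>\eta S)\ge\tfrac13 .$$

Fix a period $t$ in batch $i\ge3$, a scenario, and any optimal primal and dual solutions of $V_{t+1}(B)$. Let $\lambda$ be the dual solution.

*Step 1: $c^l\cdot\lambda\ge f_l$ for every $l<i$.* Otherwise both prices are below $f_l/(1-\eta)<1$. By complementary slackness, batch $l$ and all random requests are then fully accepted. They use at least $n+4S$ units in total, whereas only $n+2S$ are available.

Since $c^i=c^{i-2}$, it follows that $c^i\cdot\lambda\ge f_i-2\delta$ in every scenario.

*Step 2: $c^i\cdot\lambda\ge f_i+6\delta$ with probability at least $\frac13$.* By symmetry, take $i$ odd. Suppose that $X<-\eta S$. We show that $\lambda_2\ge f_{i-1}/(1-\eta)$, which is clear if $\lambda_2\ge1$.

If $\lambda_2<1$, all $n/2-X$ random requests for resource 2 are accepted. The accepted batch requests then have total weight at most $(S+X)/(1-\eta)<S$. So resource 1 has slack, and $\lambda_1=0$. Step 1 with $l=i-1$ gives the desired inequality. In both cases,

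$$c^i\cdot\lambda\ge\lambda_2\ge f_{i-1}+\eta/4=f_i+6\delta .$$

By these two steps and (2), Lemma 1 applies to both policies with $g_t=2\delta$.

*Step 3: the loss.* Serving as many random requests as possible and then filling from batch $J$ gives $V_1^{\rm int}(B)\ge n+S/2-|X|-1$. The prices $(\frac16,\frac16)$ in (1) give $V_{T_1+1}(B)\le n+S/3$. Since $\mathbb E|X|\le\sqrt n/2$, the regret is at least

$$\tfrac12\big(S/6-\sqrt n/2-1\big)=\Omega(n^{1/4}T^{1/2}).\qquad∎$$

## D. Proof of Theorem 3

In this section, $C$ denotes constants that depend only on $d$, and $\|\cdot\|$ is the Euclidean norm.

### D.1. Preliminaries

Let $\Lambda=[0,8]^d$ and $G_t(\lambda)=\sum_{s>t}(r_s-c_s\cdot\lambda)^+$. For $a\in\{0,1\}$, let $\lambda^a$ minimize

$$\lambda\cdot(B_t-ac_t)+G_t(\lambda)\quad\text{over }\Lambda. \tag{7}$$

Nonzero consumptions are at least $\frac14$, so restricting the prices in (1) to $\Lambda$ does not change the minimum. Using $\lambda^a$ as a dual solution for $V_t(B_t)$ gives, for feasible actions,

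$$\partial R_t(0)\le(r_t-c_t\cdot\lambda^0)^+\le1,\qquad\partial R_t(1)\le(c_t\cdot\lambda^1-r_t)^+\le8d. \tag{8}$$

If acceptance is infeasible, the objective (7) for $a=1$ is strictly decreasing in the price of some resource used by request $t$. That price equals $8$, so $c_t\cdot\lambda^1-r_t\ge1$.

Let $\gamma_t\in[0,1]$ be the smallest expected compensation of a feasible action, given the history and request $t$. When both actions are feasible, their expected compensations differ by $|\mathbb Ep_t(B_t)-r_t|$. RAMS takes the worse one only if its sampling error is at least this difference. Since $0\le p_t\le8d$, the mean absolute sampling error is at most $8d/\sqrt{K_t}$. Summing (3) gives

$$\text{Regret}\le\mathbb E\sum_t\gamma_t+16d\sqrt T. \tag{9}$$

Let $\sigma=C\sqrt{n\log T}$, with $C$ large enough that $\sigma\ge3\sqrt d$. Call a realization of the requests after $t$ *typical* if $G_t-\mathbb EG_t$ is $(\sigma/3)$-Lipschitz.

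For large $C$, a realization is atypical with probability at most $1/(8dT^2)$. To see this, note that increments of $G_t$ are line integrals of $-\sum_{s>t}c_s\mathbf 1\{r_s>c_s\cdot\lambda\}$. At most $n$ terms of this sum are random. By Sauer's lemma, their indicators take at most $(n+1)^{d+1}$ patterns as $\lambda$ varies. Symmetrization bounds the expected uniform deviation of the sum from its mean by $C\sqrt{n\log T}$. The bounded differences inequality then gives the stated probability.

**Lemma 4.** *Suppose that the actual requests after $t$ are typical for every $t$. Then, for all $w\in[1/T,1]$,*

$$\#\{t:\gamma_t>2w\}\le C\sigma w^{-d}(\log T)^{d+2}.$$

On the event of the lemma, take $w_0=(\sqrt n/T)^{1/d}\in[1/T,1]$. Then

$$\sum_t\gamma_t\le2Tw_0+2\int_{w_0}^1\#\{t:\gamma_t>2w\}\,dw\le C(\log T)^{d+4}n^{\frac1{2d}}T^{1-\frac1d}.$$

The complementary event has probability at most $1/T$ and contributes at most one to (9). This proves Theorem 3, given the lemma. ∎

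### D.2. Proof of Lemma 4

*Step 1: a segment for each costly period.* Suppose that $\gamma_t>2w$, so that $w<\frac12$. Atypical scenarios contribute at most $w$ to either expected compensation. By (8) and the remark after it, there are minimizers $\lambda$ and $\lambda'$ of (7), each for some typical scenario and some $a$, with

$$r_t-c_t\cdot\lambda>w,\qquad r_t-c_t\cdot\lambda'<-w .$$

Let $I_t$ be the segment joining them. It contains points $z_t\pm wu_t$, where $c_t\cdot z_t=r_t$ and $c_t\cdot u_t=1$. Note that $d^{-1/2}\le\|u_t\|\le4\sqrt d\,T$.

Say that request $s$ *crosses* $I_t$ if $r_s-c_s\cdot\mu$ takes both strict signs for $\mu\in I_t$. Consider the convex function $\mu\mapsto\mu\cdot B_t+G_t(\mu)$ for the actual requests. It differs from each of the objectives minimized by $\lambda$ and $\lambda'$ by a $\sigma$-Lipschitz function. Its slope along $I_t$ therefore starts at $-\sigma$ or above and ends at $\sigma$ or below. Each crossing request raises this slope by $|c_s\cdot u_t|/\|u_t\|$. Hence

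$$\sum_{s>t:\ s\text{ crosses }I_t}|c_s\cdot u_t|\le2\sigma\|u_t\|. \tag{10}$$

*Step 2: grouping nearby periods.* Split the costly periods into $C\log T$ classes of the form $\ell\le\|u_t\|<2\ell$, with $d^{-1/2}\le\ell\le4\sqrt d\,T$. Fix one class. Choose $\epsilon=1/(C\log T)\le\frac12$ such that

$$288\,\epsilon\,d\log(1+dT/\epsilon)<1. \tag{11}$$

Cover $\Lambda$ by at most $(C/(\epsilon w))^d$ cubes of diameter at most $\epsilon w/\sqrt d$. Assign period $t$ to every cube that meets its *core* $\{z_t+yu_t:|y|\le\epsilon w\}$. The core has length at least $2\epsilon w\ell$, so each period is assigned to at least $\ell$ cubes.

Suppose that $s>t$ are assigned to the same cube, and let $\mu$ be a point of the core of $t$ in that cube. Then $|r_s-c_s\cdot\mu|\le2\epsilon w$, and $\mu\pm wu_t/2\in I_t$. So $s$ crosses $I_t$ whenever $|c_s\cdot u_t|>4\epsilon$. If $m$ periods are assigned to the cube, (10) gives

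$$\sum_{s>t\text{ assigned to the cube}}|c_s\cdot u_t|\le4\sigma\ell+4\epsilon m. \tag{12}$$

*Step 3: each cube has fewer than $\sigma\ell/\epsilon$ periods.* This step is akin to bounds on sums of online sensitivities (Braverman et al. 2020). Suppose that $m\ge\sigma\ell/\epsilon$, and relabel the periods of the cube as $1,\dots,m$ in reverse order of time. Put $\beta=1/(8\epsilon m)\le1$, and define

$$\|u\|_i=\frac{\|u\|}{2\ell}+\beta\sum_{j\le i}|c_j\cdot u|,\qquad Z_i=\int_{\mathbb R^d}e^{-\|u\|_i}\,du\qquad(0\le i\le m).$$

By (12), $\|u_i\|_{i-1}\le2$. Translation by $u_i$ maps the slab $\{|c_i\cdot u|<\frac12\}$ into its complement, and it lowers the density $e^{-\|u\|_{i-1}}/Z_{i-1}$ by a factor of at most $e^2$. The complement therefore has probability at least $1/(1+e^2)>\frac19$ under this density. Hence

$$Z_i/Z_{i-1}\le1-\tfrac19(1-e^{-\beta/2})\le e^{-\beta/36},$$

and $\log(Z_0/Z_m)\ge1/(288\epsilon)$.

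On the other hand, $\|u\|_m\le(1+dT/\epsilon)\|u\|_0$, so $\log(Z_0/Z_m)\le d\log(1+dT/\epsilon)$. This contradicts (11).

Counting assignments, the class has at most $(C/(\epsilon w))^d\,\sigma/\epsilon$ periods. Summing over the classes proves the lemma. ∎

## E. Proof of Proposition 2

*The static policy.* Start in period $t$ with budget $b$. Let $x^*$ be an optimal solution of $V_t(b)$, and set $\bar x_s=\mathbb E[x_s^*\mid r_s,c_s]$. This plan has expected reward $\mathbb EV_t(b)$ and expected consumption at most $b$.

Replace its deterministic coordinates by a basic optimal solution of the LP whose budget is their total consumption. Round down the at most $d$ fractional coordinates. Now select each request $s$ independently with probability $\bar x_s$, and accept a selected request if it fits.

The selected consumption $U_k$ of resource $k$ has mean at most $b_k$ and variance at most $n$. If resource $k$ ever blocks a request, more than $b_k-1$ units of it have been used. It therefore blocks at most $4(U_k-b_k+1)^+$ requests. The expected loss against $\mathbb EV_t(b)$ is at most

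$$d+4d(\sqrt n+1)\le9d\sqrt n .$$

*The guard.* Couple guarded RAMS with fractional RAMS run to the end, and compute $Y_t$ in every period of the latter. Given the history and the action in period $t$, $Y_t$ has the same mean as the actual compensation. Thus $\rho:=\mathbb E\sum_tY_t\le R+d$.

Let $\tau$ be the first period in which the running sum reaches $\sqrt n$, with $\tau=\infty$ if there is none. The event $\{t\le\tau\}$ is determined before period $t$. Telescoping (3) up to the switch bounds the regret of guarded RAMS by

$$\mathbb E\sum_{t\le\min\{\tau,T\}}Y_t+9d\sqrt n\;\mathbb P(\tau\le T).$$

By (8), the first term is at most $\min\{\rho,\sqrt n+8d\}$. By Markov's inequality, $\mathbb P(\tau\le T)\le\min\{1,\rho/\sqrt n\}$. Each of the two terms is therefore at most $9d\min\{\rho,\sqrt n\}$. ∎
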